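# On Convergence of the Simplicial Algorithm with Regularized ω-Subdivision for Lipschitz Nonconvex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial branch-and-bound algorithm with ω-subdivision converges for convex maximization over a polytope, but it can fail when the constraints are nonlinear. In this paper, we show that two small changes to the relaxation make it converge for every program with Lipschitz objective and constraints on an $n$-simplex, $n\ge2$. At depth $k$, constraint violation is allowed at a price $M_k\uparrow\infty$, and the objective is perturbed by $\rho_k\|x\|^2$ with $\rho_k\downarrow0$. For a class of relaxations that includes concave envelopes, convergence holds if $\liminf_k k^{-1/(n-1)}\log(M_k/\rho_k)=0$. No bisection and no constraint qualification is needed. For concave envelopes and $M_k=1/\rho_k$, the condition is also necessary. We further prove that the unmodified algorithm, with positive tolerances, terminates almost surely on d.c. programs with strongly convex components, after an arbitrarily small random smooth perturbation of the nonlinear inequality constraints.

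**Key words:** Global optimization, nonconvex programming, branch-and-bound, simplicial algorithm, ω-subdivision.

## 1 Introduction

Branch-and-bound is the standard way of solving a multiextremal program to global optimality. Once a relaxation has been solved on a piece of the search region, its solution is the natural place to cut that piece. This rule, called ω-subdivision, goes back to Tuy's work of 1964 [13]. In 1969, Falk and Soland [2] proved its convergence on rectangles for separable objective functions, which need be neither convex nor concave. Horst's simplicial algorithm of 1976 [4] dispenses with separability. On simplices, however, the rule is much harder to analyze, because the pieces may become flat without becoming small.

In 2000, Locatelli and Raber [10] proved convergence for the maximization of a convex function over a polytope. Raber [11] also examined the rule for d.c. programs, and found that it can fail under nonlinear constraints. In 2009, Kuno [6] proposed another approach to the polyhedral case. He allowed the linear relaxation to violate the constraints at a price $M$. This bounds the dual solution, and with it the slope of the relaxed objective along the face containing the primal solution. Further work on ω-subdivision in [7, 8, 9] again concerns convex objectives and linear constraints. For general nonconvex programs, as far as we know, the simplicial algorithm has been made convergent only with the help of bisection or another exhaustive rule [5, 14].

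In this paper, we show that Kuno's penalty is one of two ingredients that make such help unnecessary. The other is a vanishing convex perturbation of the objective. If the relaxation is a linear program, the two together add one column and change the cost coefficients. We bound no slope on a simplex or on a face. Instead, we show that each vertex satisfies a one-sided nondegeneracy condition at the moment it is replaced, and that this is enough.

In Section 2, we describe the problem, the admissible relaxations and the algorithm. We also show that neither ingredient can be omitted, and that Hölder continuity cannot replace Lipschitz continuity. Section 3 develops the nondegeneracy condition. In Section 4, we prove convergence for all Lipschitz programs under a growth condition on $M_k/\rho_k$, with an explicit bound on the depth. Section 5 shows that this condition is sharp for concave envelopes in every dimension $n\ge2$. In Section 6, we prove the almost sure result for the unmodified algorithm on strongly convex d.c. representations, and close with some remaining questions.

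## 2 Nonconvex programs and the simplicial algorithm

Let $\Delta^1\subset\mathbb R^n$ be an $n$-simplex, and consider

$$\left|\begin{array}{ll}\text{maximize}& f_0(x)\\ \text{subject to}& f_i(x)\ge0,\quad i=1,\dots,m,\qquad x\in\Delta^1.\end{array}\right.\tag{1}$$

**Assumption 2.1.** *We have $n\ge2$, the simplex $\Delta^1$ lies in the closed Euclidean unit ball, and $f_0,\dots,f_m$ are Lipschitz on $\Delta^1$.*

The condition on $\Delta^1$ is a matter of scaling. Equations and integrality conditions can be written as Lipschitz inequalities, and (1) may be infeasible. We put $f=(f_0,\dots,f_m)$ and denote the optimal value by $f^*\in[-\infty,\infty)$. Following [6], we call $x\in\Delta^1$ *$\sigma$-feasible* if $f_i(x)\ge-\sigma$ for $i=1,\dots,m$.

For a simplex $\Delta\subset\Delta^1$ of any dimension, with vertices $u_0,u_1,\dots$, let $\lambda(x)$ be the vector of barycentric coordinates of $x\in\Delta$. Let $I_\Delta\varphi=\sum_j\varphi(u_j)\lambda_j$ be the affine interpolant of a function $\varphi$, and put

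$$q_\Delta=I_\Delta\|\cdot\|^2,\qquad V_\Delta(x)=q_\Delta(x)-\|x\|^2=\sum_j\lambda_j(x)\|u_j-x\|^2 .$$

Then $0\le V_\Delta\le q_\Delta\le1$ on $\Delta$, and $V_P=V_\Delta$ on each face $P$ of $\Delta$. If $x=\sum_s\pi_sw_s$ is a convex combination of points $w_s\in\Delta$, then $\|w_s\|^2\le q_\Delta(w_s)$ gives

$$\sum_s\pi_s\|w_s-x\|^2\le V_\Delta(x).\tag{2}$$

### Relaxation schemes

A *relaxation scheme* assigns to each $n$-simplex $\Delta\subset\Delta^1$ a compact set $G(\Delta)\subset\Delta\times\mathbb R^{m+1}$, which takes the place of the graph of $f$. Let $e$ denote the all-ones vector.

**Definition 2.2.** A scheme is *admissible* if there is $L\ge1$ such that the following hold for every $\Delta$.

* **(A1)** For each $x\in\Delta$ there is $(x,y)\in G(\Delta)$ with $y\ge f(x)$.
* **(A2)** If $(x,y)\in G(\Delta)$, then $y\le f(x)+L\sqrt{V_\Delta(x)}\,e$.
* **(A3)** If $(x,y)\in G(\Delta)$, $z\in\Delta$ and $0\le j\le n$, then there is $(x',y')\in G(\Delta)$ with
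$$x'=x+\lambda_j(x)(z-u_j),\qquad y'\ge y-L\lambda_j(x)\|z-u_j\|\,e .$$

**Proposition 2.3.** *The following schemes are admissible.*

*(a) The hull scheme, where $G(\Delta)=\operatorname{conv}\{(w,f(w))\mid w\in\Delta\}$.*

*(b) The envelope scheme, where $G(\Delta)$ is the graph of $(g_0,\dots,g_m)$ and $g_i$ is the concave envelope of $f_i$ on $\Delta$.*

*(c) The d.c. scheme, where $f_i=a_i-b_i$ with $a_i,b_i$ convex and Lipschitz, and $G(\Delta)$ is the graph of the functions $g_i=I_\Delta a_i-b_i$.*

*(d) The reformulation-linearization scheme (cf. [12]) for quadratic functions $f_i(x)=B_i(x,x)$, with $B_i$ symmetric and biaffine. Here $(x,y)\in G(\Delta)$ if $y_i=\sum_{s,t}\Lambda_{st}B_i(u_s,u_t)$ for all $i$, where $\Lambda$ is a symmetric nonnegative matrix with $\Lambda e=\lambda(x)$. One may also require $\Lambda$ to be positive semidefinite.*

*Proof.* Condition (A1) is clear; in (d), take $\Lambda=\lambda(x)\lambda(x)^{\mathsf T}$. Given $z$ and $j$, let $Tw=w+\lambda_j(w)(z-u_j)$. This affine map sends $u_j$ to $z$ and fixes the other vertices, so $T\Delta\subset\Delta$.

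In (a), write $(x,y)=\sum_s\pi_s(w_s,f(w_s))$. Lipschitz continuity, the Cauchy–Schwarz inequality and (2) give (A2). Replacing each $w_s$ by $Tw_s$ gives (A3), because $\sum_s\pi_s\|Tw_s-w_s\|=\lambda_j(x)\|z-u_j\|$. For (b), apply this argument to each $f_i$ separately. Case (c) follows, since $I_\Delta a_i$ is the concave envelope of $a_i$ and $b_i$ is Lipschitz.

In (d), let $C$ be a Lipschitz constant on $\Delta^1$ for every $B_i$ in either argument. Then $|y_i-f_i(x)|\le2C\sum_s\lambda_s(x)\|u_s-x\|$, which gives (A2). Let $Q$ be the matrix with columns $\lambda(Tu_s)$. The matrix $Q\Lambda Q^{\mathsf T}$ satisfies the requirements at $x'=Tx$, and yields $y_i'=\sum_{s,t}\Lambda_{st}B_i(Tu_s,Tu_t)$. Hence $|y_i'-y_i|\le2C\lambda_j(x)\|z-u_j\|$. □

### The regularized and the plain algorithm

Fix an admissible scheme and two sequences

$$1\le M_1\le M_2\le\cdots,\qquad 1>\rho_1\ge\rho_2\ge\cdots>0 .$$

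On a simplex $\Delta$ of depth $k$ we solve

$$(\mathrm R^k)\ \left|\begin{array}{ll}\text{maximize}& y_0+\rho_kq_\Delta(x)-M_k\tau\\ \text{subject to}& (x,y)\in G(\Delta),\quad \tau\ge0,\quad y_i\ge-\tau,\quad i=1,\dots,m.\end{array}\right.$$

For convex maximization over a polytope, with $\rho_k=0$ and $M_k=M$, this is the relaxation of [6], up to scaling of the constraints. An optimal solution always exists. By (A1), the optimal value $\beta(\Delta)$ is at least $f_0(x)$ for every feasible $x\in\Delta$.

Let $\varepsilon,\sigma\in(0,1]$ be tolerances, and fix $\alpha_0<\min_{\Delta^1}f_0-1$. The *regularized algorithm* starts with $\alpha=\alpha_0$ and a list containing $\Delta^1$, of depth 1. It repeats the following steps until the list is empty.

1. Remove any simplex $\Delta$ from the list, and let $k$ be its depth. Find any optimal solution $(\omega,y,\tau)$ of $(\mathrm R^k)$.
2. If $\omega$ is $\sigma$-feasible and $f_0(\omega)>\alpha$, set $x^*=\omega$ and $\alpha=f_0(\omega)$.
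3. If $\beta(\Delta)\le\alpha+\varepsilon$, discard $\Delta$. Otherwise, for each $j$ with $\lambda_j(\omega)>0$, list the *child* of depth $k+1$ obtained by replacing $u_j$ with $\omega$.

The new vertex inherits the index $j$. If $\omega$ is a vertex, the only child is $\Delta$ itself, one level deeper.

The children cover $\Delta$. Hence, on termination, $f_0(x)\le\alpha+\varepsilon$ for every feasible $x$. If no incumbent $x^*$ has been found, then (1) is infeasible. Otherwise $x^*$ is $\sigma$-feasible and $f_0(x^*)\ge f^*-\varepsilon$.

The *plain algorithm* is the usual one. It takes $\rho_k=0$, fixes $\tau=0$, and discards $\Delta$ if the relaxation is infeasible.

### Three obstructions

The first example below shows the phenomenon already found by Raber [11]. The second shows that the penalty alone does not suffice.

**Proposition 2.4.** *Let $\Delta^1=\operatorname{conv}\{(-1,0),(1,0),(0,1/10)\}$ and $\varepsilon,\sigma\le1/20$. With the envelope scheme, the algorithm fails to terminate in each of the following cases.*

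*(i) $\tau$ is fixed at $0$, the $\rho_k\ge0$ are arbitrary, $f_0=\|x\|^2+x_1$ and $f_1=x_2-x_1^2$.*

*(ii) $\rho_k=0$, the $M_k$ are arbitrary or $\tau$ is fixed at $0$, $f_0=x_2$, $f_1=\|x\|^2-1/2$ and $f_2=1/4-\|x\|^2$.*

*(iii) $M_k$ and $\rho_k$ are arbitrary, the constraints are those of (ii), and $f_0$ is the Hölder function $x_2^{\,p}$ with $0<p<1$.*

*Proof.* Let $E=[-1,1]\times\{0\}$, and let $\Delta=\operatorname{conv}(E\cup\{v\})\subset\Delta^1$ be a triangle. It suffices to show that $\Delta$ is not discarded and that $\omega\notin E$, for then one child has the same form. Note that $q_\Delta=1$ on $E$.

In (i), the origin is the only point of $E$ feasible for the relaxation, and its value is at least 1. The point $(t,t^2)$ has a larger value for small $t>0$. Every $\sigma$-feasible point has $x_1^2\le0.15$, and hence $f_0<0.6$.

In (ii) and (iii), no point is $\sigma$-feasible. The origin satisfies both relaxed constraints strictly, so $\beta(\Delta)>0>\alpha_0+\varepsilon$. In (ii), points of $E$ have value at most 0. In (iii), moving a point of $E$ a distance $t$ toward $v$ gains a positive multiple of $t^p$ and loses only $O(t)$. □

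## 3 Nondegeneracy at the replaced vertices

### Nondegenerate vertices

Classical nondegeneracy [5, 6] asks for a bound on the gradient of an affine interpolant. We ask for less.

**Definition 3.1.** A vertex $u$ of $\Delta$ is *$K$-nondegenerate* if

$$V_\Delta(z)\le K\|z-u\|,\qquad\forall z\in\Delta .$$

The simplex may be arbitrarily flat. The condition only prevents $u$ from being very close to a point that is an average of widely separated vertices.

**Proposition 3.2.** *Let $(\omega,y,\tau)$ be optimal for $(\mathrm R^k)$. Every vertex $u_j$ with $\lambda_j(\omega)>0$ is $K_k$-nondegenerate, where*

$$K_k=2+2LM_k/\rho_k .$$

*Proof.* Let $z\in\Delta$, $h=\|z-u_j\|$ and $\lambda_j=\lambda_j(\omega)$. Apply (A3) to $(\omega,y)$. The point $(x',y',\tau+L\lambda_jh)$ is feasible for $(\mathrm R^k)$. Since $q_\Delta$ is affine, optimality gives

$$\rho_k\lambda_j\bigl(q_\Delta(z)-\|u_j\|^2\bigr)\le(1+M_k)L\lambda_jh .$$

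Divide by $\rho_k\lambda_j$ and add the inequality $\|u_j\|^2-\|z\|^2\le2h$. □

The weight $\lambda_j$ cancels, so the conclusion holds however small it is.

### Length of a run

Let $0<\nu\le1$. A *$\nu$-run* is a sequence of consecutive steps $\Delta^k\to\Delta^{k+1}$, each of which replaces a vertex $u^k_{j_k}$ by a point $\omega^k\in\Delta^k$ with

$$\lambda^k_{j_k}(\omega^k)>0,\qquad V_{\Delta^k}(\omega^k)\ge\nu .$$

Here $u_j^k$ and $\lambda_j^k$ refer to $\Delta^k$. Let $S$ be the set of indices replaced during the run. The remaining vertices span a face $P$, possibly empty, common to all its simplices. Starting from the first step, cut the run into *rounds*: a round ends as soon as every index in $S$ has been replaced in it. An incomplete piece may remain at the end. Put $r=\lceil2/\nu\rceil$.

The use of the vertices that are never replaced goes back to Locatelli and Raber [10, 11]. We need a quantitative estimate.

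**Proposition 3.3.** *In a $\nu$-run, the following hold.*

*(a) If $tr$ rounds have been completed, where $t\ge1$ is an integer, then $P\neq\emptyset$ and every point of the current simplex is within distance $2^{1-t}$ of $P$.*

*(b) If all vertices of $\Delta^k$ are within distance $h\le\sqrt\nu/2$ of $P$, then there is $z^k\in P$ with*
$$\|z^k-\omega^k\|\le h,\qquad V_P(z^k)\ge\nu/4 .$$

*Proof.* (a) Let $\Delta$ be the first simplex of the run, and let $w=\sum_{j\in S}\lambda_j$ in its barycentric coordinates. Since $q_\Delta$ is affine,

$$V_\Delta(\omega^k)=\sum_j\lambda_j^k(\omega^k)V_\Delta(u_j^k)+V_{\Delta^k}(\omega^k).\tag{3}$$

We claim that, from the end of round $s$ onward, every vertex $u$ satisfies $V_\Delta(u)\ge s\nu w(u)$. This is trivial for $s=0$, and for the vertices of $P$, where $w=0$. If it holds for $s$, then by (3) every vertex created after round $s$ satisfies

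$$V_\Delta(\omega^k)\ge s\nu w(\omega^k)+\nu\ge(s+1)\nu w(\omega^k).$$

All vertices with index in $S$ are renewed in round $s+1$, so the claim follows.

As $V_\Delta\le1$, we get $w\le1/2$ on the simplex $\Delta'$ reached after $r$ rounds. In particular $w\not\equiv1$, so $P\ne\emptyset$. If $w'$ is the corresponding function for $\Delta'$, then $w\le w'/2$ on $\Delta'$, as one checks at the vertices. Repeating the argument gives $w\le2^{-t}$ after $tr$ rounds. Finally, every $x\in\Delta$ is within distance $2w(x)$ of $P$.

(b) Let $z_j\in P$ be nearest to $u_j^k$. Put $\pi_j=\lambda_j^k(\omega^k)$ and $z^k=\sum_j\pi_jz_j$, so that $\|z^k-\omega^k\|\le h$. The vectors $u_j^k-z_j$ have norm at most $h$, so their variance under $\pi$ is at most $h^2$. Minkowski's inequality and (2) now give

$$\sqrt\nu\le\Bigl(\sum_j\pi_j\|z_j-z^k\|^2\Bigr)^{1/2}+h\le\sqrt{V_P(z^k)}+\sqrt\nu/2 .\qquad\square$$

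For $K\ge1$, define

$$A_\nu(K)=\lceil2/\nu\rceil\,\lceil\log_2(16K/\nu)\rceil+2 .$$

**Proposition 3.4.** *Suppose that at every step of a $\nu$-run the replaced vertex $u^k_{j_k}$ is $K$-nondegenerate in $\Delta^k$. Then the run has fewer than $A_\nu(1)^2A_\nu(K)^{n-1}$ steps.*

*Proof.* It suffices to treat finite runs. Let $t=\lceil\log_2(16K/\nu)\rceil$ and $h=2^{1-t}\le\nu/(8K)$. Suppose there are $A_\nu(K)=tr+2$ complete rounds. Take a vertex $\omega^k$ created in round $tr+1$, and the point $z^k$ given by Proposition 3.3. This vertex is replaced at some later step $l$, no later than round $tr+2$. Since $P$ is a face of $\Delta^l$,

$$\nu/4\le V_P(z^k)=V_{\Delta^l}(z^k)\le K\|z^k-\omega^k\|\le\nu/8,$$

a contradiction. So there are fewer than $A_\nu(K)$ complete rounds.

If $|S|\ge n$, then $P$ is empty or a single point, and $V_P(z^k)\ge\nu/4$ is impossible by itself. In this case we may choose $t$ as for $K=1$, and there are fewer than $A_\nu(1)$ complete rounds.

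Let $N_s$ be the supremum of the lengths of such runs with $|S|\le s$, so that $N_0=0$. A complete round without its last step uses fewer than $|S|$ indices, and so does the final incomplete piece. Hence

$$N_s+1\le A\,(N_{s-1}+1),$$

where $A=A_\nu(K)$ for $s\le n-1$, and $A=A_\nu(1)$ for $s=n,n+1$. Multiplying these inequalities completes the proof. □

For fixed $\nu$ and $n$, the bound is of order $(\log K)^{n-1}$. Chazelle [1] obtained a sharp bound of the same form for averaging systems. His setting requires symmetric or cut-balanced interactions and a lower bound on the nonzero weights, and neither is available here.

## 4 Convergence of the regularized algorithm

The condition that governs convergence is

$$\liminf_{k\to\infty}\frac{\log(M_k/\rho_k)}{k^{1/(n-1)}}=0 .\tag{4}$$

It holds for constant parameters, for polynomial growth, and even for $M_k=1/\rho_k=\exp(k^{1/n})$. Put

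$$F=\max_{\Delta^1}f_0+L+1-\alpha_0,\qquad \nu=\Bigl(\frac{\min\{\varepsilon,\sigma\}}{2L}\Bigr)^2 .\tag{5}$$

**Theorem 4.1.** *Let Assumption 2.1 hold and let the scheme be admissible. Suppose that $\rho_{k_0}\le\varepsilon/2$ and $M_{k_0}\ge2F/\sigma$ for some $k_0$. If the regularized algorithm subdivides a simplex of depth $k\ge k_0$, then*

$$k-k_0<A_\nu(1)^2A_\nu(K_k)^{n-1}.\tag{6}$$

*Consequently, if (4) holds, the algorithm terminates, however the simplices and the optimal solutions are selected.*

*Proof.* Let a simplex $\Delta$ of depth $l\ge k_0$ be subdivided, and let $(\omega,y,\tau)$ be the solution found on it. We have $\beta(\Delta)>\alpha_0$, and $y_0\le\max_{\Delta^1}f_0+L$ by (A2). Hence $M_l\tau\le F$, and so $\tau\le\sigma/2$.

Suppose that $V_\Delta(\omega)\le\nu$. Then (A2) gives $f_i(\omega)\ge-\tau-\sigma/2\ge-\sigma$ for $i\ge1$. After Step 2 we therefore have $\alpha\ge f_0(\omega)$, and

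$$\beta(\Delta)\le f_0(\omega)+\varepsilon/2+\rho_l\le\alpha+\varepsilon .$$

Thus $\Delta$ would have been discarded. We conclude that $V_\Delta(\omega)>\nu$.

The steps at depths $k_0,\dots,k$ along a branch therefore form a $\nu$-run. By Proposition 3.2 and the monotonicity of $K_l$, all its replaced vertices are $K_k$-nondegenerate. Proposition 3.4 gives (6).

Under (4), the right side of (6) is $o(k)$ along a subsequence, so (6) fails for some $k\ge k_0$. No simplex of that depth is subdivided, and the tree is finite. □

With $\rho_k=\varepsilon/2$ and $M_k=2F/\sigma$, the depth is polynomial in $1/\varepsilon$ and $1/\sigma$ for a fixed problem. If instead $M_k\to\infty$ and $\rho_k\to0$, one schedule serves all problems in $\mathbb R^n$ and all tolerances, and $L$ need not be known. The tolerances can then be removed altogether.

**Corollary 4.2.** *Let Assumption 2.1 and (4) hold, let the scheme be admissible, and let $M_k\to\infty$ and $\rho_k\to0$. Label each simplex with the least value of $\beta$ among itself and its ancestors. Discard nothing, and always subdivide a listed simplex with the largest label. Then the largest label tends to $f^*$. If (1) is feasible, a subsequence of the subdivision points converges to a globally optimal solution.*

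*Proof.* The largest label is nonincreasing and at least $f^*$. Let $\bar\beta$ be its limit. There is nothing to prove if $\bar\beta=-\infty$, so assume it is finite. By König's lemma there is an infinite branch of subdivided simplices $\Delta^k$, and $\beta(\Delta^k)\ge\bar\beta$ on it. Hence $M_k\tau^k$ is bounded, and $\tau^k\to0$.

By Propositions 3.2 and 3.4 and condition (4), no tail of the branch is a $\nu'$-run for any $\nu'>0$. Along a subsequence, therefore, $V_{\Delta^k}(\omega^k)\to0$ and $\omega^k\to\bar x$. By (A2), $\bar x$ is feasible and $f_0(\bar x)\ge\bar\beta\ge f^*$. □

## 5 Sharpness of the growth condition

We now show that the exponent $1/(n-1)$ in (4) is exact.

**Theorem 5.1.** *Let $n\ge2$, and suppose that $\rho_k\le\exp(-ck^{1/(n-1)})$ for some $c>0$ and all large $k$. For every $n$-simplex $\Delta^1$ in the unit ball there is a Lipschitz problem (1), with a strictly feasible point, on which the regularized algorithm does not terminate when $\sigma$ is small enough. This holds for the envelope scheme and for the hull scheme, whatever the $M_k$.*

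We first construct an infinite branch that flattens slowly, and then a problem that forces the algorithm to generate it. The nested order of the moves resembles the recursive lower bound construction in [1].

### The branch

Put $d=n-1$. Choose $\gamma\in(0,1/8]$ so small that, with $\theta=1-2\gamma$,

$$c':=3d\log(1/\theta)\le c/3 .$$

For $1\le j\le d$, a *move at $j$* replaces $u_j$ by $\gamma u_{j-1}+\theta u_j+\gamma u_{j+1}$.

Let $W_0(t)$ be the empty word, and let $W_i(t)$ consist of $t$ consecutive copies of the word $(i,W_{i-1}(t))$. *Stage $t$* is the word $(d,W_{d-1}(t))$. Concatenating stages $1,2,\dots$ gives a sequence $j_1,j_2,\dots$. Let $\Delta^{k+1}$ arise from $\Delta^k$ by a move at $j_k$. The new vertex $\omega^k$ is the midpoint of the two points

$$p_k^\pm=\theta u^k_{j_k}+2\gamma u^k_{j_k\pm1}.$$

Let $\xi$ and $\eta$ be the affine functions with $\xi(u_j^1)=j$ and $\eta(u_j^1)=j(n-j)$. Moves preserve the equations $\xi(u_j)=j$. Put

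$$\delta_k=\gamma^d\exp(-c'k^{1/d}).$$

**Proposition 5.2.** *There is $C\ge1$ such that, for all $k$ and both signs,*

$$\operatorname{dist}(p_k^\pm,\Delta^{k+1})\ge\delta_k/C,\tag{7}$$

$$\|\lambda^k(x)-\lambda^k(p_k^\pm)\|_1\le C\|x-p_k^\pm\|/\delta_k,\qquad\forall x\in\Delta^k .\tag{8}$$

*Proof.* For $1\le j\le d$, let $\kappa_j=2\eta(u_j)-\eta(u_{j-1})-\eta(u_{j+1})$. Initially $\kappa_j=2$. A move at $j$ lowers $\eta(u_j)$ by $\gamma\kappa_j$. It therefore adds $\gamma\kappa_j$ to $\kappa_{j\pm1}$, where these are defined, and multiplies $\kappa_j$ by $\theta$.

Up to the end of stage $t$ there are $t$ moves at $d$, so $\kappa_d\ge\theta^t$ throughout this period. For $i<d$, no move at $i$ precedes the first move at $i+1$. Moreover, each move at $i+1$ is followed by at most $t$ moves at $i$ before the next move at $i+1$. Downward induction gives $\kappa_i\ge\gamma^{d-i}\theta^{(d-i+1)t}$ throughout the same period.

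Stage $s$ has at least $s^{d-1}$ steps. If step $k$ belongs to stage $t$, then $k\ge(t-1)^d/d$, and hence $t\le3k^{1/d}$. It follows that $\kappa_j\ge\delta_k$ in $\Delta^k$ for every $j$.

For $0\le i<n$, consider

$$\ell_{k,i}(x)=\eta(u_i^k)+\bigl(\eta(u_{i+1}^k)-\eta(u_i^k)\bigr)(\xi(x)-i)-\eta(x).$$

These affine functions have uniformly bounded gradients. The values of $\ell_{k,i}$ at $u_0^k,\dots,u_n^k$ have second differences $\kappa_j$, and vanish at the indices $i$ and $i+1$. Thus $\ell_{k,i}\ge\delta_k$ at every other vertex of $\Delta^k$.

Let $j=j_k$. The function $\ell_{k+1,j}$ is nonnegative on $\Delta^{k+1}$, and its value at $p_k^+$ is $-\theta\gamma\kappa_j\le-\theta\gamma\delta_k$, where $\kappa_j$ is taken in $\Delta^k$. The same holds for $\ell_{k+1,j-1}$ and $p_k^-$. This proves (7).

For $x\in\Delta^k$, the total weight of $x$ on the vertices other than $u_j^k$ and $u_{j+1}^k$ is at most

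$$\ell_{k,j}(x)/\delta_k=\bigl(\ell_{k,j}(x)-\ell_{k,j}(p_k^+)\bigr)/\delta_k=O(\|x-p_k^+\|/\delta_k).$$

The two remaining weights are determined by $\sum_i\lambda_i^k(x)=1$ and $\sum_ii\lambda_i^k(x)=\xi(x)$. Comparing with the same equations for $p_k^+$ gives (8). For $p_k^-$, use $\ell_{k,j-1}$. □

### The problem

*Proof of Theorem 5.1.* Let $H_k=\delta_k/C$, and define

$$\varphi(x)=\sup_{k,\pm}\ \max\{0,\;H_k-\|x-p_k^\pm\|\}.$$

This function is 1-Lipschitz, with values in $[0,1]$. On $\Delta^k$, the terms with index less than $k$ vanish by (7), and those with index greater than $k$ are at most $H_{k+1}$. Hence $\varphi(p_k^\pm)=H_k$. Since distances in $\Delta^1$ are at most 2,

$$\varphi(x)\le H_k-\tfrac12(H_k-H_{k+1})\min_\pm\|x-p_k^\pm\|,\qquad\forall x\in\Delta^k .$$

Let $E_k(x)$ be the minimum of $\|\lambda^k(x)-\lambda^k(s)\|_1$ over the points $s$ of the segment $[p_k^-,p_k^+]$. It is a convex function of $x$. Since $(k+1)^{1/d}-k^{1/d}\ge1/(2dk)$, the difference $H_k-H_{k+1}$ is at least a constant multiple of $\delta_k/k$. By (8), there is $c''>0$, independent of $k$, such that

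$$\varphi(x)\le H_k-c''(\delta_k^2/k)E_k(x),\qquad\forall x\in\Delta^k .\tag{9}$$

As $2c'<c$, the sequence $k\rho_k/\delta_k^2$ is bounded. Choose $\Gamma$ with

$$\Gamma c''\delta_k^2/k>(2n+1)\rho_k,\qquad k=1,2,\dots .\tag{10}$$

The objective and the $2d$ constraint functions are

$$f_0(x)=\Gamma\varphi(x)-\frac{2(\Gamma+1)}{\gamma}\max\Bigl\{0,\ \min_{1\le i\le d}|\xi(x)-i|-2\gamma\Bigr\},$$

$$f_i^\pm(x)=\max\{\pm2(\xi(x)-i),\ \mp(\xi(x)-i)\}-3\gamma,\qquad i=1,\dots,d .$$

Note that $\min\{f_i^+,f_i^-\}=|\xi-i|-3\gamma$. So $u_0^1$ is strictly feasible. For $\sigma\le\gamma/2$, every $\sigma$-feasible point has $|\xi-i|\ge5\gamma/2$ for $i=1,\dots,d$, and hence $f_0\le-1$. Thus $\alpha+\varepsilon\le0$ at all times. It remains to show that $\beta(\Delta^k)>0$, and that every optimal solution of $(\mathrm R^k)$ on $\Delta^k$ has $x=\omega^k$.

Fix $k$ and put $j=j_k$. Since $\xi(p_k^\pm)=j\pm2\gamma$, the average over $p_k^+$ and $p_k^-$ is $\Gamma H_k$ for $f_0$. It is zero for $f_j^\pm$ and positive for the other constraint functions. In both schemes, therefore, $x=\omega^k$ is feasible with $\tau=0$ and with value at least

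$$\beta_k:=\Gamma H_k+\rho_kq_{\Delta^k}(\omega^k)>0 .$$

Now let $(x,y,\tau)$ be any feasible solution. In both schemes, each component of $y$ is at most the corresponding concave envelope at $x$. The right side of (9) is concave, so

$$y_0\le\Gamma H_k-\Gamma c''(\delta_k^2/k)E_k(x).$$

Let $s=\omega^k+t(p_k^+-p_k^-)/2$, with $|t|\le1$, attain $E_k(x)$. Its weights at the indices $j-1,j,j+1$ are $\gamma(1-t),\theta,\gamma(1+t)$. The envelopes of the convex functions $f_j^\pm$ are their interpolants, and these take the values $\pm\gamma t$ at $s$. Since $|f_j^\pm|\le2n$ on $\Delta^1$, we obtain $\tau\ge\gamma|t|-2nE_k(x)$. Hence

$$\|\lambda^k(x)-\lambda^k(\omega^k)\|_1\le E_k(x)+2\gamma|t|\le(4n+1)E_k(x)+2\tau .\tag{11}$$

The vertex values of $q_{\Delta^k}$ lie in $[0,1]$, so $q_{\Delta^k}(x)-q_{\Delta^k}(\omega^k)$ is at most half the left side of (11). The value of $(x,y,\tau)$ is thus at most

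$$\beta_k-\bigl(\Gamma c''\delta_k^2/k-(2n+1)\rho_k\bigr)E_k(x)-(M_k-\rho_k)\tau .$$

By (10) and $M_k>\rho_k$, an optimal solution must have $E_k(x)=\tau=0$. Then (11) gives $x=\omega^k$. So $\Delta^k$ is never discarded, and $\Delta^{k+1}$ is one of its children. □

**Corollary 5.3.** *Let $n\ge2$ and $M_k\to\infty$, and suppose that $M_k\le\rho_k^{-p}$ for some $p>0$ and all $k$. With the envelope or the hull scheme, the regularized algorithm terminates for all problems satisfying Assumption 2.1 and all tolerances $\varepsilon,\sigma\in(0,1]$ if and only if (4) holds.*

*Proof.* We have $\rho_k\to0$, so sufficiency follows from Theorem 4.1. If (4) fails, then $\log(M_k/\rho_k)\le(p+1)\log(1/\rho_k)$ shows that Theorem 5.1 applies. □

## 6 Almost sure termination of the plain algorithm

The failure in Proposition 2.4(i) comes from an exact tangency between a face and a constraint. Because the algorithm creates its own faces, one might fear that it produces such tangencies systematically. We show that, for strongly convex d.c. representations, it does not. Consider

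$$\left|\begin{array}{ll}\text{maximize}& a_0(x)-b_0(x)\\ \text{subject to}& a_i(x)-b_i(x)+\psi(x)\ge0,\quad i=1,\dots,m,\qquad x\in D\cap\Delta^1,\end{array}\right.\tag{12}$$

where $D$ is a polyhedron and $\psi$ is a perturbation.

**Assumption 6.1.** *All $a_i$ and $b_i$ are convex and Lipschitz on $\Delta^1$. For some $\mu>0$, the functions $a_0,b_0,b_1,\dots,b_m$ remain convex after subtraction of $\mu\|x\|^2$.*

Any $C^2$ objective and constraint functions can be represented in this way, by adding a large multiple of $\|x\|^2$ to both components.

Let $O_1,O_2,\dots$ be the open balls with rational center and radius. Fix any $\zeta\in(0,\mu]$. Choose smooth functions $\phi_s$, positive on $O_s$ and zero elsewhere, whose derivatives of orders $0,\dots,s+1$ have norm at most $2^{-s}\zeta$. Put

$$\psi=\sum_st_s\phi_s,\qquad t_1,t_2,\dots\ \text{independent and uniform on }[-1,1].\tag{13}$$

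Then $\psi$ is smooth, it and its first two derivatives are bounded by $\zeta$, and each $b_i-\psi$ is convex. With the d.c. scheme, the plain algorithm solves

$$\left|\begin{array}{ll}\text{maximize}& g_0^\Delta:=I_\Delta a_0-b_0\\ \text{subject to}& g_i^\Delta:=I_\Delta a_i-b_i+\psi\ge0,\quad i=1,\dots,m,\qquad x\in D\cap\Delta .\end{array}\right.\tag{14}$$

This is a convex program with a strictly concave objective, so it has at most one optimal solution. On a face $P$ of $\Delta$ we have $g_i^\Delta=g_i^P$.

**Theorem 6.2.** *Let Assumption 6.1 hold, and let $\psi$ be given by (13). With probability one, the plain algorithm with relaxation (14) terminates on (12) for all $\varepsilon,\sigma\in(0,1]$ and every order of selection.*

*Proof.* Suppose the algorithm does not terminate. Then it generates an infinite branch $\Delta^1\supset\Delta^2\supset\cdots$ of subdivided simplices. As in the proof of Theorem 4.1, with $\tau=\rho_k=0$, this branch is a $\nu$-run with $\nu$ as in (5).

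*Step 1: the limiting face.* Let $S$ be the set of indices replaced infinitely often, and take a tail of the branch in which no other index is replaced. This tail has infinitely many rounds. Proposition 3.3 gives a nonempty face $P$ common to its simplices, and points $z^k\in P$ with $\|z^k-\omega^k\|\to0$ and $V_P(z^k)\ge\nu/4$ for large $k$.

For large $k$ and $j\in S$, the vertex $u_j^k$ is some $\omega^l$, where $l\to\infty$ as $k\to\infty$. Put $z_j=z^l$ for these $j$, and $z_j=u_j^k$ for $j\notin S$. Let

$$\pi_j=\lambda_j^k(\omega^k),\qquad w_k=\sum_{j\in S}\pi_j,\qquad x^k=\sum_j\pi_jz_j\in P .$$

We have $w_k>0$, because $j_k\in S$. Also $\sum_j\pi_j\|z_j-u_j^k\|=o(w_k)$. By convexity, $I_Pa_i(z_j)\ge a_i(z_j)$ for all $i$, and $I_Pa_0(z_j)\ge a_0(z_j)+\mu V_P(z_j)$. Averaging and using Lipschitz continuity, we obtain

$$\begin{gathered}\|x^k-\omega^k\|=o(w_k),\qquad g_i^P(x^k)\ge-o(w_k)\quad(i\ge1),\\ g_0^P(x^k)\ge\beta(\Delta^k)+\mu\nu w_k/4-o(w_k).\end{gathered}\tag{15}$$

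Let $\bar x$ be an accumulation point of $(\omega^k)$. Then $\bar x\in P\cap D$, and $g_i^P(\bar x)\ge0$ for $i\ge1$. Moreover $V_P(\bar x)\ge\nu/4$, so $\bar x$ is not a vertex of $P$.

*Step 2: the face has no strictly feasible point.* Suppose that $\hat x\in P\cap D$ satisfies $g_i^P(\hat x)>0$ for all $i\ge1$. Hoffman's error bound [3], applied to the nonempty polyhedron $P\cap D$, gives a constant $C$ such that

$$\operatorname{dist}(x,P\cap D)\le C\operatorname{dist}(x,D),\qquad\forall x\in P .$$

As $\omega^k\in D$, some point of $P\cap D$ lies within $o(w_k)$ of $x^k$. The functions $g_i^P$ are fixed and Lipschitz, so this point also satisfies (15). Now mix it with $\hat x$, giving $\hat x$ a suitable weight of order $o(w_k)$. By concavity, the result is feasible for (14) on $\Delta^k$. Its value is at least $\beta(\Delta^k)+\mu\nu w_k/4-o(w_k)$, which is impossible for large $k$.

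If $m=0$, this already proves the theorem. Otherwise we have shown that

$$\max_{x\in P\cap D}\ \min_{1\le i\le m}g_i^P(x)=0,\tag{16}$$

and that the maximum is attained at $\bar x$.

*Step 3: this has probability zero.* Fix $k$ such that $P$ is the face of $\Delta^k$ spanned by the vertices with index outside $S$. Each $\omega^l$ with $l<k$ is an extreme point of $\Delta^{l+1}\supset P$, and hence differs from $\bar x$. Choose a ball $O_s$ containing $\bar x$ whose closure contains none of $\omega^1,\dots,\omega^{k-1}$. Nontermination thus implies one of countably many events, indexed by $(j_1,\dots,j_{k-1})$, $S$ and $s$, and defined by the following conditions.

* Starting from $\Delta^1$, the indices $j_1,\dots,j_{k-1}$ describe successive children under ω-subdivision with (14).
* The points $\omega^1,\dots,\omega^{k-1}$ lie outside the closure of $O_s$.
* The face $P$ of $\Delta^k$ determined by $S$ satisfies (16), with a maximizer in $O_s$.

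These events do not involve the tolerances or the order of selection. They are measurable, because the unique solution of a compact program with continuous data is a Borel function of its parameters.

Fix one such event, and all coefficients in (13) except $t_s$. Suppose the event occurs for two values $t<t'$ of $t_s$. We claim that $\Delta^1,\dots,\Delta^k$ are the same for both. Indeed, suppose $\Delta^l$ is the same, where $l<k$. The two programs (14) coincide near the point $\omega^l$ computed for $t$. This point is therefore feasible and locally optimal for $t'$. By convexity and uniqueness it is also the solution for $t'$, and $\Delta^{l+1}$ is the same.

Hence $P$ is the same for both values. Passing from $t$ to $t'$ adds $(t'-t)\phi_s$ to $\min_ig_i^P$. This makes it positive at the maximizer for $t$ that lies in $O_s$, contrary to (16) for $t'$. So the event occurs for at most one value of $t_s$, and by Fubini's theorem it has probability zero. □

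Some curvature assumption on the objective is essential here. The proof of Proposition 2.4(ii), where the objective is linear, uses only strict inequalities for the constraints. That failure therefore survives every sufficiently small perturbation $\psi$.

The results of Section 3 do not require the subdivision point to solve the relaxation. Theorem 4.1 remains valid, with $\nu/2$ in place of $\nu$ in (6), if Step 3 subdivides at any point $z$ of the smallest face containing $\omega$ with $V_\Delta(z)\ge V_\Delta(\omega)/2$. The midpoint of a longest edge of that face is such a point. This gives a two-way rule, of the kind suggested in [6] and studied in [8, 9], for all Lipschitz programs.

Several questions remain. The bound (6) controls the depth of the tree, and we have not compared its size with that under bisection. Theorem 5.1 concerns the envelope and hull schemes, so the d.c. scheme may tolerate faster growth than (4). Finally, the perturbation (13) has infinitely many parameters. For quadratic programs, we do not know whether it suffices to perturb their finitely many coefficients.
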